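# Matrix Completion via Bounded Nonconvex Regularization: Nonexistence of Minimizers and Divergence of the Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-thresholding, SCAD and minimax concave penalties are bounded, so the matrix completion objectives built from them need not attain their infimum. The same holds for least squares under a rank constraint. The familiar examples of this failure use exceptional data, and over the complex numbers a best rank-$r$ fit exists for almost all data. This work asks whether noise also removes the failure over the reals. We prove that it does so for every observation pattern if and only if $r=1$. For each $r\ge2$ we give an explicit $(r+10)\times(r+10)$ pattern with an open set of data having no best rank-$r$ fit. At any fixed sampling rate in $(0,1)$, a large random pattern also has such an open set with probability tending to one. On these patterns, for every concave penalty that is eventually constant and every regularization parameter, the regularized problem has no global minimizer on an open set of data. There, every proximal gradient sequence that comes close enough to the optimal value diverges.

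## I. Introduction

In matrix completion one observes the entries $Y_{ij}$ of a real matrix on an index set $\Omega$ and looks for a low-rank matrix that fits them. With the loss

$$G(X)=\tfrac12\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2,$$

the two usual nonconvex formulations are

$$\operatorname*{minimize}_X\ G(X)\quad\text{subject to}\quad\operatorname{rank}(X)\le r \tag{1}$$

and

$$\operatorname*{minimize}_X\ F(X):=G(X)+\lambda\sum_iR(\sigma_i(X)). \tag{2}$$

Wen, Ying, Liu and Truong [1] studied the proximal gradient descent (PGD) algorithm for (2). Their Corollary 1 states that PGD with the hard-thresholding penalty converges to a local minimizer. Their analysis, like more recent ones [3], uses the Kurdyka–Łojasiewicz framework [2], which needs the iterates to have a cluster point. A coercive penalty, such as the Schatten-$q$ penalty with $q>0$, supplies one. A bounded penalty does not, since neither term of $F$ prevents the unobserved entries from growing.

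The difficulty is already visible for

$$\begin{bmatrix}0&1\\1&?\end{bmatrix}.$$

Rank-one matrices fit these data arbitrarily well, but none fits them exactly. This example is fragile, because an exact fit exists as soon as the zero is perturbed. Since real observations are noisy, one is led to the following question: *do (1) and (2) have a solution for almost all data?*

Gillis and Glineur [4] noted that (1) can fail to have a solution. Tanner, Thompson and Vary [5] constructed families of examples and observed algorithms diverging on them. In these examples the data are limits of exactly completable data without being completable, and such data form a null set. Qi, Michałek and Lim [6] proved that complex best approximations exist almost always, including in completion problems. For real tensors of order three, de Silva and Lim [7] showed that existence can fail on a set of positive volume. For real matrices, an open set of data can have complex but no real rank-$r$ completions [8], [9], but that concerns exact fitting and does not exclude a best fit. To our knowledge, the question for real matrices has not been settled.

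### A. Contribution

We establish the following.

1) For $r=1$ and every pattern, (1) has a solution for almost all data.

2) For each $r\ge2$, an explicit $(r+10)\times(r+10)$ pattern has an open set of data for which (1) has no solution.

3) With high probability, a random pattern has such an open set too. This holds at every fixed sampling rate, and at rates that decay as a small power of the dimension.

4) On these patterns, (2) with a hard-thresholding, SCAD or minimax concave (MC) penalty has no global minimizer for an open set of data, and PGD diverges from an open set of initial points.

In particular, Corollary 1 of [1] needs a boundedness hypothesis, and random sampling together with generic data cannot replace it.

*Outline:* Section II recalls the penalties and the algorithm. Section III states the results, and Section IV works through an example. Section V concludes. The longer proofs are in the appendices.

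*Notations:* $X[I,J]$ is a submatrix, and $X_\Omega\in\mathbb R^\Omega$ lists the observed entries of $X$. We put

$$\mathcal C_r=\{X_\Omega:\operatorname{rank}(X)\le r\}$$

and write $\overline{\mathcal C}_r$ for its closure. Norms are Euclidean or Frobenius. A *unit* is a real analytic function with no zero on the neighborhood under consideration. The constants in $O(\cdot)$ are uniform on that neighborhood, which we shrink when necessary.

## II. Bounded Penalties and Proximal Gradient Algorithm

### A. Bounded Penalties

*Assumption 1:* $R$ is concave and nondecreasing on $[0,\infty)$, $R(0)=0$, and there is $a>0$ such that $R(t)=1$ for $t\ge a$.

A jump at zero is allowed. After normalization, this covers the hard-thresholding, SCAD, MC and capped $\ell_1$ penalties. The objective $F$ is then lower semicontinuous.

### B. PGD Algorithm

For $L>1$, PGD takes $X^{k+1}$ to be any minimizer of $F_L(\cdot\,;X^k)$, where

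$$F_L(W;X)=G(X)+\langle\nabla G(X),W-X\rangle+\tfrac L2\|W-X\|^2+\lambda\sum_iR(\sigma_i(W)).$$

We call $X$ a *fixed point* if it minimizes $F_L(\cdot\,;X)$. The next facts are standard [1], [2].

*Property 1:* The values $F(X^k)$ are nonincreasing. Every cluster point $\bar X$ is a fixed point with $F(\bar X)\le\lim_kF(X^k)$. Every global minimizer of $F$ is a fixed point.

Indeed, $F_L(W;X)\ge F(W)+\frac{L-1}2\|W-X\|^2$, with equality at $W=X$. This gives the first and last statements, as well as $X^{k+1}-X^k\to0$. The second follows by taking lower limits in $F_L(X^{k+1};X^k)\le F_L(W;X^k)$.

## III. Existence Analysis

*Definition 1. [Ill-posed data]:* A vector $Y\in\mathbb R^\Omega$ is *$r$-ill-posed* if (1) has no solution, that is, if $Y$ has no nearest point in $\mathcal C_r$.

Our negative results rest on the following criterion. It says that a missing boundary, approached from one side only, attracts an open set of data.

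*Lemma 1:* Let $\mathcal C$ be a subset of a Euclidean space, let $\mathcal B\subset\overline{\mathcal C}$ be a smooth embedded submanifold, and let $x_0\in\mathcal B$. Let $\varepsilon$ be a smooth function near $x_0$ that vanishes on $\mathcal B$. Suppose that, for some $K>0$, all $x\in\mathcal C$ near $x_0$ satisfy

$$\varepsilon(x)>0,\qquad \operatorname{dist}(x,\mathcal B)\le K\varepsilon(x). \tag{3}$$

Then every neighborhood of $x_0$ contains a nonempty open set of points with no nearest point in $\mathcal C$.

*Proof:* See Appendix A.

### A. Existence for Rank One

*Theorem 1. [Almost sure existence]:* For every $\Omega$, the $1$-ill-posed data have Lebesgue measure zero.

The proof is in Appendix B. It shows that a whole line in $\overline{\mathcal C}_1$ passes through each unattained limit, so that this limit can be left in two opposite directions.

### B. Nonexistence for Every Higher Rank

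We define two patterns, each with a *base point* $x_0$ of data. Start from the array

$$
\left[\begin{array}{ccccccc|ccc}
\circ&\circ&\circ&\circ&1&\circ&\circ&1&1&\cdot\\
\circ&1&\circ&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&1\\
\circ&\circ&\cdot&1&\circ&\cdot&\cdot&\cdot&\cdot&\cdot\\
\circ&\cdot&1&\cdot&\cdot&\circ&\cdot&\cdot&\cdot&\cdot\\
1&\cdot&\circ&\cdot&\cdot&\cdot&\circ&\cdot&\cdot&\cdot\\
\circ&\cdot&\cdot&\circ&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\circ&\cdot&\cdot&\cdot&\circ&\cdot&\cdot&\cdot&\cdot&\cdot\\\hline
1&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&0&\cdot&0\\
1&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&0&1\\
\cdot&1&\cdot&\cdot&\cdot&\cdot&\cdot&0&1&\cdot
\end{array}\right]. \tag{4}
$$

A dot is unobserved. A number is observed and has that base value. A circle is observed, has base value zero, and is called *locked*. The locked entries are covered by six *locked blocks*:

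$$
\begin{gathered}
\{1,3\}\times\{1,2\},\quad\{1,2\}\times\{1,3\},\quad\{1,6\}\times\{1,4\},\\
\{1,4\}\times\{1,6\},\quad\{3,7\}\times\{1,5\},\quad\{1,5\}\times\{3,7\}.
\end{gathered}\tag{5}
$$

For each locked block $C$, add three new *border* rows and three new border columns. The $k$-th new row and column are observed exactly where needed to form a fully observed matrix

$$\begin{bmatrix}C&\xi_k\\ \eta_k^T&\zeta_k\end{bmatrix},\qquad k=1,2,3. \tag{6}$$

Their base values are $\zeta_k=0$ and

$$[\xi_1\ \xi_2\ \xi_3]=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad[\eta_1\ \eta_2\ \eta_3]=\begin{bmatrix}1&1&0\\-1&1&1\end{bmatrix}.$$

The result is the *large pattern*, of size $28\times28$. The *small pattern* omits rows and columns $4,\dots,7$ and the borders of the last four blocks. It has size $12\times12$ and 50 observed entries.

The borders force all locked entries to be comparable to $\varepsilon=X_{11}$. Rows and columns $8,9,10$ then force $\varepsilon$ to be positive. They do so through a quadratic equation, a mechanism known from the $4\times4$ pattern with missing diagonal [8], [9]. The new feature is that its two roots merge exactly where the completions escape to infinity, and that this coincidence survives every small perturbation of the other entries.

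*Lemma 2. [One-sided boundary]:* For either pattern, let $\varepsilon=x_{11}$ and let $w$ list the unlocked observed entries. Near $x_0$ there is an analytic submanifold $\mathcal M$ with coordinates $(\varepsilon,w)$ such that the following hold.

(i) On $\mathcal M$, each locked block is $\varepsilon$ times a matrix whose entries and determinant are units.

(ii) A point $x$ near $x_0$ belongs to $\mathcal C_2$ if and only if $x\in\mathcal M$ and $\varepsilon>0$.

(iii) Outside rows and columns $8,9,10$, the rank-two completion of such a point is unique. Its entries there are analytic functions of $(\varepsilon,w)$ divided by powers of $\varepsilon$.

(iv) For the large pattern, columns $8,9,10$ of every such completion are linear combinations of the border columns with coefficients $O(\varepsilon)$. The same holds for rows.

*Proof:* See Appendix C.

For $r>2$, append to either pattern a set $\pi$ of $r-2$ fully observed *pivot* rows and columns. The base values are the identity on $\pi\times\pi$ and zero on the other new entries. Consider the Schur complement

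$$\tilde X_{ij}=X_{ij}-X[i,\pi]\,X[\pi,\pi]^{-1}X[\pi,j]. \tag{7}$$

Replacing the old observed entries by (7) is an analytic change of coordinates near $x_0$, and $\operatorname{rank}(X)=r-2+\operatorname{rank}(\tilde X)$. Hence (ii) and (iii) hold at rank $r$, with $\varepsilon=\tilde X_{11}$ and the pivot entries included in $w$. Statements (i) and (iv) hold for $\tilde X$.

Lemma 1 now applies to $\mathcal B=\mathcal M\cap\{\varepsilon=0\}$ and gives the following.

*Theorem 2. [Open set of ill-posed data]:* For every $r\ge2$, the small pattern with pivots, of size $(r+10)\times(r+10)$, has a nonempty open set of $r$-ill-posed data in every neighborhood of $x_0$.

*Corollary 1. [Failure with probability near one]:* Fix $r\ge2$. Place $k$ copies of this pattern along the diagonal, and draw the data independently from $N(0,1)$. Then (1) has a solution with probability at most $e^{-ck}$, where $c>0$ depends only on $r$.

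To see this, write $X=PQ^T$. The problem splits into $k$ independent problems, each ill-posed with the same positive probability.

### C. Nonexistence for Random Patterns

A large random pattern contains copies of the small one. This is not enough, because further observations can destroy the one-sided boundary. We use the large pattern to control their effect.

*Lemma 3:* Consider the large pattern at rank $r$. There are a point $m_0\in\mathcal M$ arbitrarily near $x_0$ with $\varepsilon(m_0)=0$, a set $\rho$ of $r$ rows, a set $\gamma$ of $r$ columns, and matrix functions $H,D,N$ analytic near $m_0$ with the following property. Every rank-$r$ completion $X$ of a point $m$ near $m_0$ satisfies

$$
\begin{gathered}
X=X[:,\gamma]\,(H(m)+O(\varepsilon)),\qquad X=(D(m)+O(\varepsilon))\,X[\rho,:],\\
X[\rho,\gamma]^{-1}=N(m).
\end{gathered}\tag{8}
$$

*Proof:* See Appendix D.

*Lemma 4. [Extension]:* Suppose that the rows of $\Omega$ are partitioned into $I_0,I,T$ and its columns into $J_0,J,T'$ so that the following hold.

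(a) The observed entries in $(I_0\cup I)\times(J_0\cup J)$ are exactly those of a copy of the large pattern on $I_0\times J_0$.

(b) Each row in $T$ has at least $r$ observed entries in $J$. Each column in $T'$ has at least $r$ observed entries in $I$.

(c) For each $j\in J$, at least $r$ rows in $T$ are observed on all of $\gamma\cup\{j\}$. For each $i\in I$, at least $r$ columns in $T'$ are observed on all of $\rho\cup\{i\}$.

Then there is a point of $\overline{\mathcal C}_r$ extending $m_0$, every neighborhood of which contains a nonempty open set of $r$-ill-posed data.

*Proof:* See Appendix E.

*Theorem 3. [Random patterns]:* Fix $r\ge2$ and $p_0<1$. There is $c_r>0$ with the following property. Let each entry of an $n\times n$ matrix be observed independently with probability $p\in[n^{-c_r},p_0]$. Then, with probability tending to one, the pattern satisfies the hypotheses of Lemma 4. In particular, it has a nonempty open set of $r$-ill-posed data.

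The proof is in Appendix F. Thus, on almost all such patterns, adding Gaussian noise of any positive variance to any matrix leaves (1) without a solution with positive probability.

### D. Divergence of the PGD Algorithm

*Theorem 4. [No minimizer and divergence]:* Let $\Omega$ be a pattern from Theorem 2 or Lemma 4. Let $R$ satisfy Assumption 1, and let $\lambda>0$ and $L>1$ be arbitrary. There is a nonempty open set of data such that, for each $Y$ in it:

(i) $F$ has no global minimizer;

(ii) for some $\theta>0$, every PGD sequence that reaches a value below $\inf F+\theta$ satisfies $\|X^k\|\to\infty$;

(iii) this divergence occurs from a nonempty open set of initial points.

*Proof:* See Appendix G.

## IV. A Worked Example

Take the small pattern with $r=2$, and keep the unlocked entries at their base values. The determinants of (6) vanish exactly when both locked blocks equal

$$\varepsilon\Gamma,\qquad\Gamma=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

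In a rank-two completion, the unobserved entry in the first border row and second border column of a locked block is $\eta_1^T(\varepsilon\Gamma)^{-1}\xi_2=1/\varepsilon$. By (12) below, the unobserved entry $t=X_{10,1}$ satisfies

$$t^2-\varepsilon t-\varepsilon(1-\varepsilon)=0.$$

The discriminant is $\varepsilon(4-3\varepsilon)$. So real completions exist for small positive $\varepsilon$, become unbounded as $\varepsilon\downarrow0$, and do not exist for $\varepsilon\le0$.

Now let $Y$ equal $x_0$ except that $Y_{11}=-\delta$, with $\delta>0$ small. Along this family,

$$G=\tfrac12\big[(\varepsilon+\delta)^2+6\varepsilon^2\big]\ \downarrow\ \tfrac12\delta^2\qquad\text{as }\varepsilon\downarrow0.$$

A rank-two matrix with $G\le\delta^2/2$ would have observed entries near $x_0$ and $X_{11}\le0$, which Lemma 2 forbids. The infimum is therefore $\delta^2/2$, and it is not attained. If complex entries are allowed, $\varepsilon=-\delta/7$ is admissible and gives the smaller value $3\delta^2/7$.

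## V. Conclusion

Noise guarantees a best real rank-$r$ fit on every pattern only when $r=1$. For higher ranks, existence fails on open sets of data, both for a small explicit pattern and for typical random patterns. With the usual bounded penalties the regularized problem fails in the same way, and PGD cannot approach its optimal value without diverging. Coercive penalties are not affected.

Theorem 3 gives no useful lower bound on the probability of the ill-posed data. It does not conflict with recovery guarantees for incoherent matrices under small noise. We have not determined whether it extends to sampling rates of order $(\log n)/n$, or whether twelve is the smallest size at rank two.

## Appendix A: Proof of Lemma 1

Fix a small $\delta>0$. For $z\in\mathcal B$ close to $x_0$, and $\nu$ normal to $\mathcal B$ at $z$ with $\|\nu\|<\delta/(2K)$, set

$$y=z-\delta\nabla\varepsilon(z)+\nu.$$

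The vector $\nabla\varepsilon(z)$ is also normal to $\mathcal B$. By the tubular neighborhood theorem, these points $y$ fill a nonempty open set, which can be placed arbitrarily near $x_0$.

Let $x\in\mathcal C$ lie in a fixed small ball about $x_0$, and let $z'$ be its nearest point in $\mathcal B$. Then $\|x-z'\|\le K\varepsilon(x)$ and $\|z'-z\|\le2\|x-z\|$. Smoothness gives

$$\langle\nabla\varepsilon(z),x-z\rangle=\varepsilon(x)+O(\|x-z\|^2),\qquad\langle\nu,z'-z\rangle=O(\delta\|x-z\|^2).$$

Consequently,

$$
\begin{aligned}
\|x-y\|^2-\|z-y\|^2&=\|x-z\|^2+2\delta\langle\nabla\varepsilon(z),x-z\rangle-2\langle\nu,x-z'\rangle-2\langle\nu,z'-z\rangle\\
&\ge(1-O(\delta))\|x-z\|^2+\delta\varepsilon(x)>0.
\end{aligned}
$$

Points outside the ball are also farther from $y$ than $z$ is, provided $\delta$ and $\|z-x_0\|$ are small. Since $z\in\overline{\mathcal C}$, no point of $\mathcal C$ is nearest to $y$. ∎

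## Appendix B: Proof of Theorem 1

Let $Y$ be $1$-ill-posed, and let $x$ be a nearest point in $\overline{\mathcal C}_1$. Then $x\notin\mathcal C_1$. Write $x_{ij}=\lim_ku_i^kv_j^k$. Regard the support $S$ of $x$ as a bipartite graph on the rows and columns. By a component we mean a connected component containing an edge.

In each component $A$ choose a row $i_A$, and put $t_A^k=u_{i_A}^k$. Following paths in $S$ shows that $u_i^k/t_A^k$ and $v_j^kt_A^k$ have finite nonzero limits $u_i$ and $v_j$ on $A$. So every observed entry within $A$ belongs to $S$ and has value $u_iv_j$.

For distinct components, write $A\to B$ if an observed entry has its row in $A$ and its column in $B$. Then $t_A^k/t_B^k\to0$, so these arrows form no directed cycle. There is at least one arrow. Otherwise, extending $u$ and $v$ by zero would give $x\in\mathcal C_1$.

Choose an arrow $A\to B$ with no longer directed path from $A$ to $B$. Let $S'$ be the set of observed entries with row in $A$ and column in $B$. Merging $A$ and $B$ leaves the directed graph acyclic. We can therefore assign integer heights to the components so that $A$ and $B$ have equal height and every other arrow strictly descends.

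Take any factors $\tilde u,\tilde v$ supported on the components. On a component of height $h$, multiply $\tilde u$ by $s^h$ and $\tilde v$ by $s^{-h}$, and let $s\to0$. This shows that $\overline{\mathcal C}_1$ contains the array equal to $\tilde u_i\tilde v_j$ on $S\cup S'$ and zero elsewhere. Rescaling $A$ alone multiplies the entries on $S'$ by any nonzero real number and fixes those on $S$. Hence $\overline{\mathcal C}_1$ contains:

- the manifold $\mathcal T_S$ of arrays equal to $\tilde u_i\tilde v_j\ne0$ on $S$ and zero elsewhere;
- the line through $x$ in the direction $(u_iv_j)_{(i,j)\in S'}$.

Here $\mathcal T_S$ is smooth, since in logarithmic coordinates each of its sign classes is a linear space. Optimality of $x$ gives

$$Y_S-x_S\perp\mathcal T_S\ \text{ at }x_S,\qquad\sum_{(i,j)\in S'}Y_{ij}u_iv_j=0. \tag{9}$$

The normal bundle of $\mathcal T_S$ in $\mathbb R^S$ has dimension $|S|$. Apply Sard's theorem to the map $(x_S,\nu)\mapsto x_S+\nu$ on this bundle. For almost every $Y_S$, only countably many $x_S$ satisfy the first condition in (9).

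Each such $x_S$ determines $u$ and $v$ up to one scaling per component. The second condition then confines $Y_{S'}$ to a hyperplane. By Fubini's theorem, the semialgebraic set of $Y$ satisfying (9) is null. There are finitely many choices of $(S,S')$. ∎

## Appendix C: Proof of Lemma 2

### A. The Locked Blocks

A completion of rank at most two makes (6) singular:

$$\zeta_k\det C-\eta_k^T\operatorname{adj}(C)\,\xi_k=0,\qquad k=1,2,3. \tag{10}$$

At the base point, the linear parts of these equations are, up to sign,

$$c_{22}+c_{21},\qquad c_{11}-c_{12},\qquad c_{11}-c_{21}.$$

Their common kernel is spanned by the matrix $\Gamma$ of Section IV, which is invertible and has no zero entry. By the implicit function theorem, (10) expresses any three entries of $C$ analytically in terms of the fourth entry $c$ and the border entries. The matrix $C=0$ solves (10) for all border entries. Hence $C$ is $c$ times an analytic matrix close to $\pm\Gamma$.

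Each block in (5) after the first shares exactly one entry with the union of the earlier blocks. So the equations (10) define a manifold $\mathcal M$ with coordinates $(\varepsilon,w)$, and (i) holds.

If $\varepsilon=0$ on $\mathcal M$, every completion contains

$$\begin{bmatrix}0&[\xi_1\ \xi_2]\\ [\eta_1\ \eta_2]^T&*\end{bmatrix},$$

which has rank four. From now on we take $x\in\mathcal M$ with $\varepsilon\neq0$.

### B. Completion Outside Rows and Columns 8, 9, 10

Write $X_{ij}=p_iq_j$ with row vectors $p_i$ and column vectors $q_j$ in $\mathbb R^2$. The block $\{1,2\}\times\{1,2\}$ has determinant $\varepsilon$ times a unit. We may therefore take $q_1,q_2$ to be the standard basis, which fixes $p_1,p_2,p_3$.

The following vectors are determined in order, each by two observed entries. The small pattern needs only the first line.

| New vectors | Determined from | Independence shown by |
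|---|---|---|
| $q_3$ | $p_1,p_2$ | $\{1,2\}\times\{1,2\}$ |
| $q_4,q_5$ | $p_1,p_3$ | $\{1,3\}\times\{1,2\}$ |
| $p_4,p_5$ | $q_1,q_3$ | $\{1,2\}\times\{1,3\}$ |
| $p_6$ | $q_1,q_4$ | $\{1,3\}\times\{1,4\}$ |
| $p_7$ | $q_1,q_5$ | $\{1,3\}\times\{1,5\}$ |
| $q_6$ | $p_1,p_4$ | $\{1,4\}\times\{1,3\}$ |
| $q_7$ | $p_1,p_5$ | $\{1,5\}\times\{1,3\}$ |

Each block in the last column has determinant $\varepsilon$ or $\varepsilon^2$ times a unit. Every observed entry in the first seven rows and columns is used exactly once.

For a locked block $C=P_CQ_C$, the border vectors must be $\eta_k^TC^{-1}P_C$ and $Q_CC^{-1}\xi_k$. Their product is $\eta_k^TC^{-1}\xi_k$, which equals $\zeta_k$ by (10). This part of the pattern thus has a unique completion. Only units and powers of $\varepsilon$ were inverted, which proves (iii).

### C. The Sign Condition

Divide rows $8,9,10$ by $X_{81},X_{91},X_{10,2}$, and columns $8,9,10$ by $X_{18},X_{19},X_{2,10}$. These factors are close to one, and the six entries become one. For $j=8,9$ put

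$$b=X_{12},\quad c=X_{21},\quad h=X_{22},\quad d_j=X_{jj},\quad f_j=X_{10,j},\quad g_j=X_{j,10}.$$

Here $b,c=O(\varepsilon)$, while $h$, $f_9-f_8$ and $g_9-g_8$ are close to one.

The remaining row vectors have the form $p_j=(1,s_j)$ for $j=8,9$, and $p_{10}=(t,1)$. The minors on $\{1,j,10\}\times\{1,2,j\}$ and on $\{2,8,9\}\times\{1,2,10\}$ must vanish. These conditions read

$$
\begin{aligned}
(s_j-bd_j)(t-\varepsilon f_j)&=(1-\varepsilon d_j)(1-bf_j),\qquad j=8,9,\\
(1-cg_8)s_9-(1-cg_9)s_8&=h(g_9-g_8).
\end{aligned}\tag{11}
$$

The first line forces $t\ne\varepsilon f_j$. Set $\tau=t-\varepsilon f_8$ and $\Delta=\varepsilon(f_9-f_8)$. Eliminating $s_8$ and $s_9$ gives

$$\frac{A_9}{\tau-\Delta}-\frac{A_8}{\tau}=B,$$

where $A_8,A_9=1+O(\varepsilon)$ and $B=h(g_9-g_8)+O(\varepsilon)$ depend only on the data. Clearing denominators,

$$B\tau^2-(B\Delta+A_9-A_8)\tau-A_8\Delta=0. \tag{12}$$

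The discriminant is $4BA_8\Delta+O(\varepsilon^2)$, which has the sign of $\varepsilon$. So there is no real completion when $\varepsilon<0$.

When $\varepsilon>0$, both roots have absolute value comparable to $\sqrt\varepsilon$. They differ from $0$ and $\Delta$, so they yield solutions of (11) with $t=O(\sqrt\varepsilon)$ and $s_j=O(\varepsilon^{-1/2})$. The pair $p_1,p_{10}$ has determinant $\varepsilon-bt$, which is comparable to $\varepsilon$. The pair $p_2,p_8$ has determinant $cs_8-h$, which is close to $-1$.

The first pair determines $q_8,q_9$ and the second determines $q_{10}$. By (11), the third observed entry in each of these columns is matched. This proves (ii), and shows that every completion has

$$q_8,\ q_9,\ q_{10}=O(1/\varepsilon). \tag{13}$$

### D. Proof of (iv)

For a locked block $C$, its first two border column vectors form the matrix $E=Q_CC^{-1}[\xi_1\ \xi_2]$. Thus

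$$\varepsilon^{-1}Q_C=E\,[\xi_1\ \xi_2]^{-1}(C/\varepsilon).$$

Applied to the third and fifth blocks in (5), this expresses $q_4/\varepsilon$ and $q_5/\varepsilon$ as bounded combinations of border columns. Also,

$$\varepsilon^{-1}[q_1\ q_2]=[q_4\ q_5]\;X[\{1,3\},\{4,5\}]^{-1}\,\big(X[\{1,3\},\{1,2\}]/\varepsilon\big),$$

and the last two factors are bounded. Hence $q_1/\varepsilon^2$ and $q_2/\varepsilon^2$ are bounded combinations of border columns. Together with (13), this proves (iv) for columns.

The array (4) and the list (5) are invariant under transposition, and $[\eta_1\ \eta_2]$ is invertible. The same argument therefore applies to rows. ∎

## Appendix D: Proof of Lemma 3

Call the submatrix outside rows and columns $8,9,10$ the *frame*. It has rank $r$, so linear relations among its rows or columns extend to the whole completion.

By Lemma 2(iii), each $r\times r$ minor of the frame that is not identically zero has the form $\varepsilon^kf(\varepsilon,w)$. Here $k\in\mathbb Z$, $f$ is analytic, and $f(0,\cdot)\not\equiv0$. Choose a minor with the least $k$, and let $\rho,\gamma$ be its rows and columns. Choose $m_0=(0,w_0)$ near $x_0$ with $f(0,w_0)\ne0$ for this minor.

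By Cramer's rule, every frame column is a combination of the columns $\gamma$ with coefficients analytic near $m_0$. The same holds for frame rows and $\rho$.

By (7) and Lemma 2(iv), each of columns $8,9,10$ is an analytic combination of pivot columns plus an $O(\varepsilon)$ combination of frame columns. This gives the first formula in (8), and the second follows by transposition.

Finally, the frame contains an observed $r\times r$ block $W(m)$ that is invertible near $x_0$. Its rows are $\pi\cup\{1,3\}$, and its columns are $\pi$ together with the first two border columns of the first locked block. We have $W=D_0X[\rho,\gamma]H_0$ for analytic $r\times r$ matrices $D_0,H_0$. Hence $X[\rho,\gamma]^{-1}=H_0W^{-1}D_0$, which is analytic. ∎

## Appendix E: Proof of Lemma 4

For a matrix $X$ of rank at most $r$, let $m$ be its observed part on $I_0\times J_0$, and put

$$A=X[T,\gamma\cup J],\qquad B=X[\rho\cup I,T'].$$

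Fix rank-$r$ matrices $A_0,B_0$ of these sizes with all $r\times r$ minors nonzero.

Suppose that the observed entries of $A$ are near those of $A_0$. For each $j\in J$, condition (c) determines the coefficients of column $j$ in terms of the columns $\gamma$, by inverting an observed $r\times r$ block. Condition (b) then determines each row of $A[:,\gamma]$, by another nonsingular $r\times r$ system. Thus $A$ is a smooth function of its observed entries and is near $A_0$. The same holds for $B$.

By (a), every observed entry not contained in $m$, $A$ or $B$ lies in $T\times J_0$, $I_0\times T'$ or $T\times T'$. Suppose that $m$ is near $m_0$. Then $m\in\mathcal M$ and $\varepsilon>0$ by Lemma 2. Since $X[I_0,J_0]$ already has rank $r$, Lemma 3 gives

$$
\begin{aligned}
X[T,J_0]&=A[:,\gamma]\,H(m)+O(\varepsilon),\\
X[I_0,T']&=D(m)\,B[\rho,:]+O(\varepsilon),\\
X[T,T']&=A[:,\gamma]\,N(m)\,B[\rho,:].
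\end{aligned}\tag{14}
$$

Define $\Phi(m,A,B)\in\mathbb R^\Omega$ by copying the observed entries of $m,A,B$ and using (14), without the error terms, for the others. Its domain is a neighborhood of $(m_0,A_0,B_0)$ in the product of $\mathcal M$ and two manifolds of rank-$r$ matrices. The map $\Phi$ is smooth and has a smooth left inverse, so it is an embedding.

We have shown that every $x\in\mathcal C_r$ near $\Phi(m_0,A_0,B_0)$ satisfies

$$x=\Phi(m,A,B)+O(\varepsilon),\qquad\varepsilon>0. \tag{15}$$

Conversely, every nearby triple $(m,A,B)$ with $\varepsilon>0$ arises in this way. Take a completion $PQ$ of $m$, where $P$ has $r$ columns and $Q$ has $r$ rows. Since $Q[:,\gamma]$ is invertible, $A$ has a factorization that uses these vectors on $\gamma$. This defines factor vectors for $T$ and $J$. Likewise, $B$ and $P[\rho,:]$ define vectors for $I$ and $T'$.

Therefore $\mathcal B=\Phi(\{\varepsilon=0\})$ lies in $\overline{\mathcal C}_r$, and (15) implies (3). Lemma 1 completes the proof. ∎

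## Appendix F: Proof of Theorem 3

We use the second-moment argument familiar from cliques in random graphs [10]. Let the large pattern have $n_0=r+26$ rows and $e_0$ observed entries. Set

$$c_r=\frac1{3(e_0+4)},\qquad s=\left\lfloor\frac{3\log n}{2\log(1/(1-p))}\right\rfloor,\qquad d=n_0+s.$$

Then $d=O(p^{-1}\log n)$ and $(1-p)^{-d}=O(n^{3/2})$.

Pad the large pattern with $s$ empty rows and $s$ empty columns. Fix $d$ disjoint groups of $\lfloor n/d\rfloor$ rows, and likewise for columns. Let $Z$ count the selections of one index from each group that reproduce the padded pattern in order. Each such selection satisfies (a).

Two independent uniform selections share $i$ rows and $j$ columns with probability at most $(2d^2/n)^{i+j}$. If $ij=0$, their success events are independent. Otherwise their joint probability exceeds the product of their probabilities by a factor of at most

$$p^{-e_0}(1-p)^{-ij}\le p^{-e_0}(1-p)^{-d(i+j)/2}.$$

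Hence, for a constant $K$,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+p^{-e_0}\Big(\sum_{i\ge1}(Kd^2n^{-1/4})^i\Big)^2=1+O\big(n^{-1/6}\log^4n\big).$$

So $Z\ge\mathbb EZ/2$ with probability tending to one.

Condition on the success of one selection. The entries outside the selected submatrix remain independent. Since $sp=O(\log n)$, condition (b) fails with probability at most

$$2n\sum_{k<r}(sp)^k(1-p)^{s-k}=O\big(n^{-1/2}\log^{r-1}n\big).$$

Each of the $2s$ counts in (c) is binomial with mean $(n-d)p^{r+1}\ge n^{2/3}/2$. By the Chernoff bound, (c) also fails with probability $o(1)$.

The expected number of successful selections violating (b) or (c) is thus $o(\mathbb EZ)$. By Markov's inequality, this number is below $\mathbb EZ/2$ with probability tending to one. Some selection then satisfies all three conditions. ∎

## Appendix G: Proof of Theorem 4

Let $x^*\in\overline{\mathcal C}_r$ be the point supplied by Theorem 2 or Lemma 4. It contains the invertible observed $r\times r$ block described at the end of Appendix D. Since $\mathcal C_r$ is a cone, we may rescale $x^*$ so that the least singular value of this block exceeds $a+1+\sqrt{2r\lambda+1}$. Put

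$$\delta=\min\{1,\ \sqrt\lambda,\ \lambda/(2a)\}.$$

Take $Y$ in a nonempty open set of $r$-ill-posed data with $\|Y-x^*\|<\delta$. The infimum $G^*$ in (1) is below $\delta^2/2$ and is not attained.

Every $X$ with $G(X)<r\lambda+\frac12$ has $\sigma_r(X)>a$, by the choice of scale. A minimizing sequence for (1) therefore shows that $\inf F\le r\lambda+G^*$. Moreover, $F(X)<r\lambda+\delta^2/2$ implies

$$G(X)+\lambda\sum_{i>r}R(\sigma_i(X))<\delta^2/2. \tag{16}$$

Let $X$ be a fixed point with $F(X)<r\lambda+\delta^2/2$, and suppose that $\sigma=\sigma_{r+1}(X)>0$. By (16), $R(\sigma)<\frac12$, so $\sigma<a$. For $0<t<\sigma$, concavity gives

$$\frac{R(\sigma)-R(\sigma-t)}t\ge\frac{1-R(\sigma)}{a-\sigma}>\frac1{2a}.$$

Reducing this singular value by $t$ cannot decrease $F_L(\cdot\,;X)$. Hence $\lambda/(2a)\le\|\nabla G(X)\|+Lt/2$. Letting $t\to0$ contradicts $\|\nabla G(X)\|=\sqrt{2G(X)}<\delta$.

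So $X$ has rank $r$. The penalty is constant on the rank-$r$ matrices near $X$, and thus $X$ is a critical point of $G$ on the rank-$r$ manifold. The critical values of this restriction form a semialgebraic subset of $\mathbb R$. It has measure zero by Sard's theorem, so it is finite. All of its elements exceed $G^*$, because $G^*$ is not attained.

Consequently there is $\theta>0$ such that no fixed point has $F<r\lambda+G^*+\theta$, and hence none has $F<\inf F+\theta$. By Property 1, $F$ has no global minimizer, and a PGD sequence that falls below this level has no cluster point. This proves (i) and (ii).

For (iii), fix $W$ with $F(W)<\inf F+\theta$. We have $F(X^1)\le F_L(W;X^0)$. The right side is continuous in $X^0$ and equals $F(W)$ at $X^0=W$. So (ii) applies to every initial point in a neighborhood of $W$. ∎
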